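# Set Dependent Combinatorial Bandits with Imposed Classes: The Cost of a New Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In set dependent combinatorial bandits, the means of $M$ base arms vary across $K$ classes while their order stays the same. We ask how much this unknown order is worth when the environment imposes the class, so that the learner must perform well in all of them. For arbitrary families of super arms of size at most $L$, we show that the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{LT,\ \sqrt{KMLT},\ M\sqrt T+LK^{1/3}T^{2/3}\Big\}\Big).$$
The middle term is the cost of learning every class separately. In the last term, the order is learned once, at a price that depends on neither $K$ nor $L$. A class with $n$ visits then costs $Ln^{2/3}$, with only logarithmic dependence on the number of arms. Our algorithm, AuditSort, infers most means from unverified comparisons and checks a random fraction of them. We also show that the dependence on $K$ can be removed for a given family exactly when that family generates a matroid.

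## 1 INTRODUCTION

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner repeatedly selects a set of base arms, called a super arm, observes the reward of each selected arm, and collects their sum. With $M$ base arms and super arms of size at most $L$, the worst-case regret is $\widetilde\Theta(\sqrt{MLT})$ (Kveton et al., 2015). Routing and advertising are standard applications.

The paper *Set-Size Dependent Combinatorial Bandits* (Anonymous) observes that the mean of a base arm often depends on the circumstances in which it is played. Its general model, SD-CMAB, has $K$ classes, each with its own feasible super arms and its own means. The only link between classes is *order preservation*: they all rank the base arms in the same way. The learner chooses the class and seeks the single best super arm.

In many applications the class is not a choice. A router must serve traffic at whatever load occurs, and an advertiser must fill whatever page is requested. We call this the *Imposed-Class CMAB* (IC-CMAB) problem, and ask: **what does one more class cost, when all it shares with the others is an unknown order?**

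It is not clear that the order saves anything. It does not say whether the first and fourth arms together beat the second and third. Moreover, a class that looks flat on the sampled arms can hide a good arm anywhere else. When the learner chooses the class, this second obstacle forces regret of order $\min\{LT,\sqrt{KMLT}\}$ (Remark 4).

**Contributions.** We determine the minimax regret of IC-CMAB in all four parameters, up to logarithms (Theorems 1 and 2). For small $\varepsilon$, the horizon needed to reach average regret $\varepsilon L$ is, up to logarithms,
$$\min\Big\{\frac{KM}{L\varepsilon^2},\ \frac{M^2}{L^2\varepsilon^2}+\frac{K}{\varepsilon^3}\Big\}.$$
When classes are numerous, about $\varepsilon^{-3}$ visits per class therefore suffice, even if most arms of a class are never observed in it.

The best earlier guarantee we know for arbitrary families is $\widetilde O(\sqrt{KMLT})$, obtained by learning classes separately. The optimal bound for contextual semi-bandits with general function classes (Qin & Zhang, 2026) does not improve on it here (Remark 2). For example, with $L=2$, $K=M^2$ and $T=M^3$, those bounds are linear in $T$, while the minimax regret is $\widetilde\Theta(T^{8/9})$.

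Section 5 treats classes that never recur. Appendix A reviews related work and credits the ideas we use.

## 2 THE IC-CMAB PROBLEM

**Notations.** We write $[n]=\{1,\dots,n\}$ and $f(S)=\sum_{i\in S}f_i$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\log(MT)$.

There are $M\ge2$ base arms and $K$ classes. Class $k$ has a known nonempty family $\mathcal S_k$ of subsets of $[M]$, each of size at most $L\le M$. It also has an unknown distribution $P_k$ on $[0,1]^M$ with means $\mu_{i(k)}$. As in Kveton et al. (2015), the coordinates may be dependent.

A schedule $k_1,\dots,k_T$ is fixed in advance and is unknown to the learner, who knows $T$. In slot $t$, the learner sees $k_t$ and selects $S_t\in\mathcal S_{k_t}$. A fresh vector $X_t\sim P_{k_t}$ is drawn, and the learner observes $(X_{t,i})_{i\in S_t}$.

**Order preservation.** There is an unknown total order $\succ$ on $[M]$ such that $i\succ j$ implies $\mu_{i(k)}\ge\mu_{j(k)}$ for every $k$.

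With $r_k(S)=\sum_{i\in S}\mu_{i(k)}$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S_{k_t}}r_{k_t}(S)-r_{k_t}(S_t)\Big).\tag{1}$$
We call the summand the *gap* of $S_t$. SD-CMAB also requires the families to be disjoint and ties to be common to all classes. Our upper bound needs neither condition. Appendix D discusses both for the lower bound.

## 3 ALGORITHM: AUDITED SORTING

Suppose arm $j$ has been measured in the current class. If its mean is high and $i$ is believed to rank above $j$, we may conclude that $i$ is high without playing it. Repeating this with random pivots estimates all the means from few measurements.

There are two challenges. First, the believed order may be wrong, and checking every inference costs as much as learning the class from scratch. We therefore audit only a random fraction. Second, one super arm can expose $L$ errors at once, and all of them must count as progress if the price of the order is to be free of $L$. We arrange for the exposed errors to form a matching, and use an order learner whose progress is proportional to the size of the matching.

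**Order learner.** All classes share a tournament on $[M]$: in each pair, one arm *beats* the other. It need not be transitive. A *report* is a set of vertex-disjoint pairs $(i,j)$ in which $j$ currently beats $i$. It is *truthful* if $i\succ j$ for all its pairs.

Let $b=\lceil\log_2M\rceil+1$. Consider the positive semidefinite $2M\times2M$ matrices $W$ with all diagonal entries equal to $b$ and
$$W_{i,M+j}-W_{j,M+i}=1\quad\text{for every pair }(i,j)\text{ reported so far}.\tag{2}$$
Choose $W$ to maximize the entropy $-\operatorname{tr}\rho\log\rho$ of $\rho=W/(2Mb)$. Orient the pairs so that
$$j\text{ beats }i\ \Longrightarrow\ W_{i,M+j}-W_{j,M+i}\le\tfrac12.\tag{3}$$
The sign of this difference gives one such orientation. If no feasible $W$ exists, keep the old tournament.

**Jobs.** Assume $K\le T$, since otherwise any policy attains our bound. Set
$$n=\lceil T/K\rceil,\qquad \lambda=\lceil20\log(MT)\rceil,\qquad\omega=K/\sqrt T,\qquad a_d=\tfrac12(\tfrac34)^d.$$
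Cut the visits to each class into consecutive *jobs* of $n$ slots, the last possibly shorter. There are at most $2K$ jobs. Each runs its own copy of Algorithm 1, pauses while other classes are served, and stops when its slots run out. Unspecified choices follow fixed deterministic rules.

---

**Algorithm 1** AuditSort, for one job of class $k$

1. Set $\mathcal A\leftarrow\mathcal S_k$.
2. For each *phase* $p=1,\dots,\lceil\log_2T\rceil$:
   - Set $\gamma=2^{-p}$, and set $f_i\leftarrow1/2$ for all $i$.
   - For each *level* $d=0,1,\dots$ with $a:=a_d>\gamma$:
     - Set $\kappa=\lceil\gamma L/a\rceil$, $w=\lceil\omega/a\rceil$ and $h=a/24$.
     - Choose a maximal collection of disjoint *blocks*, each consisting of $\kappa$ arms contained in some member of $\mathcal A$. Exactly the arms in blocks are declared *open*.
     - Run $\lambda$ stages (Algorithm 2). Then round every $f_i$ to a nearest multiple of $a/4$.
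   - Keep only those $S\in\mathcal A$ with $f(S)\ge\max_{S'\in\mathcal A}f(S')-8\lambda\gamma L$.
3. Play any member of $\mathcal A$ in the remaining slots.

---

Every stage lasts exactly $QN$ slots of its job, where
$$N=\Big\lceil\frac{\lambda}{h^2}\Big\rceil,\qquad Q=\min\Big\{\Big\lfloor\frac M\kappa\Big\rfloor,\ \Big\lceil16\lambda\Big(\frac1a+\frac M{\kappa w}\Big)\Big\rceil\Big\}\ge1.\tag{4}$$

---

**Algorithm 2** One stage

1. **Form tables.** For each block and each value $y$, split the block's open arms with $f_i=y$ into pieces whose sizes are distinct powers of two. Group all pieces with the same value and size. Cut each group into *tables* of $w$ pieces, with at most one shorter table. Write the pieces of a table as its rows. These rows come from distinct blocks.

2. **Draw rows.** Give every block two independent uniform priorities in $[0,1]$. In each table, the row of least first priority is the *pivot row*, and the row of least second priority is the *audit row*. An arm's *partner* is the arm in its column of the pivot row.

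3. **Measure.** Request every block containing a pivot or audit row. For each requested block, play a member of $\mathcal A$ containing it $N$ times, and record the averages $z_i$ for the block's arms. Fill unused slots with any member of $\mathcal A$. If more than $Q$ blocks are requested, instead fill the whole stage this way and skip steps 4 and 5.

4. **Infer.** Immediately after the stage's last slot, read the current tournament. For each open arm $i$, let $j$ be its partner and $y$ the value of its table.
   - If $z_j\ge y-h$, and either $i=j$ or $i$ beats $j$, set $f_i\leftarrow y+3a/8$ and close $i$.
   - Otherwise, if $z_j\le y+h$, and either $i=j$ or $j$ beats $i$, set $f_i\leftarrow y-3a/8$ and close $i$.

5. **Audit.** Pair each arm in an audit row with its partner. Report the pairs whose averages differ by more than $2h$ and in which the arm with the smaller average beats the other. List the arm with the larger average first.

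---

The reported pairs are vertex-disjoint, since each column contributes at most one.

## 4 THEORETICAL ANALYSIS

Throughout, let
$$\Psi=\min\Big\{LT,\ \sqrt{KMLT},\ M\sqrt T+LK^{1/3}T^{2/3}\Big\}.$$

### 4.1 WORST-CASE UPPER BOUND

**Theorem 1.** *On every IC-CMAB instance and every schedule, AuditSort satisfies* $\mathrm{Reg}_T\lesssim\Psi\log^6(MT)$.

**Remark 1 (Meaning of the Terms).** The term $M\sqrt T$ balances the cost of audits against the damage from undetected errors. The term $LK^{1/3}T^{2/3}$ pays for turning ranks into values. At accuracy $\varepsilon$, a class has about $1/\varepsilon$ distinguishable values, and measuring one takes about $1/\varepsilon^2$ slots.

**Remark 2 (Comparison with Contextual CMAB).** Qin & Zhang (2026) obtain $\widetilde O(\sqrt{MLT\log|\mathcal F|})$ for a class $\mathcal F$ of mean functions. Any $\mathcal F$ approximating our instances to accuracy below $1/2$ has $\log|\mathcal F|\gtrsim K$, because each class can independently have all means $0$ or all means $1$. Their bound thus contains the product $KM$. Theorem 1 separates these two parameters.

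### 4.2 WORST-CASE LOWER BOUND

**Theorem 2.** *Let $M\ge4$ and $2\le L\le M$. There is a family $\mathcal S$ of pairwise disjoint super arms with the following property. For all $K,T$, if every class has family $\mathcal S$, then every policy has $\mathrm{Reg}_T\gtrsim\Psi$ on some order-preserving instance. This holds even if the schedule is announced.*

**Remark 3 (Known Order).** If $\succ$ is given, the minimax regret is $\widetilde\Theta(\min\{LT,\sqrt{KMLT},LK^{1/3}T^{2/3}\})$. The first construction in Appendix D uses a fixed order and gives the lower bound. For the upper bound, use $\succ$ as the tournament and take $\omega=KM$ in the proof of Theorem 1. No arm is then misled, and $KM/\omega=1$.

**Remark 4 (Chosen Classes).** If the learner chooses the class and competes with the best class and super arm, the same family forces regret $\gtrsim\min\{LT,\sqrt{KMLT}\}$ despite order preservation (Appendix D). Finding the best class can thus be polynomially harder than serving all classes well on average.

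### 4.3 SKETCH OF PROOF

**Proof Sketch (Theorem 1).** The full proof, in Appendix C, rests on three lemmas.

**Lemma 1.** *As long as all reports are truthful, their total number of pairs is at most $D=32Mb^2\log(2M)$.*

Within a job, write $\mu_i$ for the means of its class. A stage is *sound* if it requests at most $Q$ blocks and all its averages satisfy $|z_i-\mu_i|\le h$. An arm that is open at the start of a stage is *misled* if its mean and its partner's differ by more than $4h$, and the one with the smaller mean beats the other in step 4. Let $V_s$ count the misled arms in a completed stage $s$, and let $a(s),w(s)$ be that stage's parameters.

Let $\mathcal E$ be the event that every completed stage is sound and every completed level ends with no open arm.

**Lemma 2.** *We have $\mathbb P(\mathcal E^c)\le1/(LT)$ and $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_sV_s/w(s)\big]\le D+M$.*

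**Lemma 3.** *On $\mathcal E$, after a job completes phase $p\ge0$, every remaining super arm has gap at most*
$$16\lambda2^{-p}L+6\sum_sa(s)V_s,$$
*where the sum runs over that job's stages in phases $1,\dots,p$.*

By these lemmas, misled arms cost $\widetilde O(n\omega M)$ in total. Keeping tables short enough to audit costs $\widetilde O(KM/\omega)$. Our choice of $\omega$ makes both $\widetilde O(M\sqrt T)$.

**Proof Sketch (Theorem 2).** Each super arm has two halves. In one construction, the halves lie on opposite ramps, so all totals tie and a small bump leaves the order unchanged. In the other, each class raises one half of a new random super arm. Order preservation makes earlier raised halves stay high, and we cancel their advantage by lowering the matching halves.

## 5 EXTENSION TO CLASSES THAT NEVER RECUR

When $K=T$, Theorem 2 gives linear regret. Some families avoid this, including the fixed-size families of the set-size dependent model. Let $\mathcal S^\downarrow$ denote the collection of all subsets of members of $\mathcal S$.

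**Theorem 3.**

*(i) If every $\mathcal S_k^\downarrow$ is a matroid, some policy has $\mathrm{Reg}_T\le M\sqrt{2LT\log M}$, whatever $K$ is.*

*(ii) If all classes have the same family $\mathcal S$, $\mathcal S^\downarrow$ is not a matroid, and $K\le T$, then every policy has $\mathrm{Reg}_T\ge\sqrt{KT}/(50L)$ on some instance, even when the order is known.*

A fixed family therefore admits sublinear regret uniformly in $K$ if and only if it generates a matroid.

## 6 CONCLUSION

When classes are imposed, a shared order reduces their worst-case cost to a single payment of $M\sqrt T$ plus $L(T/K)^{2/3}$ per class, up to logarithms, unless learning them separately is cheaper. Several questions remain. Our lower bound uses dependent arms when $L\ge4$, so for independent arms we have established tightness only for bounded $L$. Our upper bound needs a schedule fixed in advance. We have not optimized the logarithms or tested the algorithm numerically.

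## REFERENCES

N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

Anonymous. Set-size dependent combinatorial bandits. Manuscript under review.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

E. Carlsson, N. Mwai, and F. Johansson. Latent order bandits. arXiv:2605.07304, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

D. Gale. Optimal assignments in an ordered set: an application of matroid theory. *Journal of Combinatorial Theory*, 1968.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

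S. Kale, L. Reyzin, and R. Schapire. Non-stochastic bandit slate problems. *NeurIPS*, 2010.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

E. M. Saad, N. Verzelen, and A. Carpentier. Active ranking of experts based on their performances in many tasks. arXiv:2306.02628, 2023.

## A LITERATURE REVIEW

Classes and order preservation come from Anonymous, whose guarantees are instance dependent and concern chosen classes. Carlsson et al. (2026) also let bandit instances share an order without sharing means. They study single-arm actions and a known list of candidate orders. Matrices whose columns share an unknown order have been studied for estimation (Flammarion et al., 2019) and for active ranking (Saad et al., 2023).

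Our order learner adapts the online gambling method of Hazan et al. (2012). The semidefinite representation of an order with logarithmic diagonal is theirs, as is the use of matrix entropy with loss matrices whose square is diagonal. Lemma 1 applies these ideas to a whole matching at once. Alon et al. (2026) study learning an order from single counterexamples. Inferring a constant fraction of labels from sampled labels and comparisons appears in Kane et al. (2017), and elimination in Even-Dar et al. (2006). What we add is the audit scheme, which charges the errors of arbitrarily interleaved classes to one shared budget.

In the lower bound, identical copies of arms follow Kveton et al. (2015). Hiding a bump within a monotone profile follows Kleinberg & Leighton (2003). Retiring successive winners follows Kleinberg et al. (2010), who make them unavailable; we cancel them within a fixed family. Theorem 3(i) is a direct combination of greedy optimality (Gale, 1968) with exponential weights over policies (Auer et al., 2002; Kale et al., 2010).

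## B IMPLEMENTATION OF ALGORITHM 1

Blocks and eliminations require scans of $\mathcal A$. The order learner maximizes a strongly concave function under semidefinite constraints. To satisfy (3), it suffices to compute the maximizer entrywise to within $1/4$ and take signs. No enumeration of orders is needed. We do not claim efficiency for implicitly represented families of exponential size.

## C PROOF OF THEOREM 1

**Proof of Lemma 1.** Give the arms distinct binary strings of length $b-1$, with higher arms under $\succ$ receiving lexicographically larger strings. Define vectors indexed by binary words $x$. Let $\alpha_i(x)$ indicate that $x1$ is a prefix of the string of $i$, and let $\beta_i(x)$ indicate that $x0$ is. Then $\langle\alpha_i,\beta_j\rangle=\mathbf 1\{i\succ j\}$, and all squared norms are at most $b-1$.

Take the Gram matrix of $\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M$ and raise its diagonal to $b$. The result is positive definite and satisfies every truthful constraint (2). Entropy increases at an infinite rate when a singular matrix moves toward a positive definite one, so each maximizer is positive definite.

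Let $\rho,\rho'$ be the normalized maximizers before and after a report of $g$ pairs, and write $H$ for entropy. Since $\rho'$ was feasible before the report, first-order optimality gives $\operatorname{tr}((\rho'-\rho)\log\rho)\ge0$. Hence
$$H(\rho)-H(\rho')\ge\operatorname{tr}\rho'(\log\rho'-\log\rho).$$

Let $A$ be the symmetric matrix with $A_{i,M+j}=1$ and $A_{j,M+i}=-1$ for each pair $(i,j)$ in the report, and with no other nonzero entries above the diagonal. Because the pairs are disjoint, $A^2$ is a coordinate projection of rank $4g$. By (2) and (3),
$$\operatorname{tr}\rho A^2=\frac{2g}M,\qquad\operatorname{tr}\rho'A=\frac g{Mb},\qquad\operatorname{tr}\rho A\le\frac g{2Mb}.$$

Set $\eta=1/(8b)$. We use the Gibbs inequality $\operatorname{tr}\rho'B+H(\rho')\le\log\operatorname{tr}e^B$ with $B=\log\rho+\eta A$, the Golden–Thompson inequality $\operatorname{tr}e^{B}\le\operatorname{tr}\rho e^{\eta A}$, and $e^{\eta A}\preceq I+\eta A+\eta^2A^2$. They give
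$$H(\rho)-H(\rho')\ge\eta\operatorname{tr}\rho'A-\log\operatorname{tr}\rho e^{\eta A}\ge\frac{\eta g}{2Mb}-\frac{2\eta^2g}M=\frac g{32Mb^2}.$$
Since $0\le H\le\log(2M)$, summing over reports proves the lemma. ∎

**Proof of Lemma 2.** By (4), stage lengths are deterministic. As the schedule is fixed, so are the set of completed stages and their finishing times. Number these at most $T$ stages in order of completion. Let $\mathcal F_s$ be generated by the priorities and reward vectors of stages $1,\dots,s$.

A stage affects other jobs only when it finishes. Thus the tables of stage $s$, and the tournament it reads, are $\mathcal F_{s-1}$-measurable. Its own priorities and reward vectors are independent of $\mathcal F_{s-1}$, even though stages overlap in time. The one-stage estimates below are conditional on $\mathcal F_{s-1}$.

*Soundness.* At each level, $f_i$ changes by at most $3a/8+a/8=a/2$. Since $\sum_da_d/2=1$, it stays in $[-1/2,3/2]$. At the start of any level after the first, it is a multiple of $a/3$. Open arms therefore have at most $7/a$ distinct values. There are at most $\lambda$ piece sizes, so at most $7\lambda/a$ tables are short.

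Fix one of the two priority systems. Except with probability $Me^{-\lambda}$, every full table has a row of priority at most $\lambda/w$. The number $Y$ of blocks with such a priority is binomial with mean at most $m_0=\lambda M/(\kappa w)$. Since $\mathbb Ee^Y\le e^{2m_0}$, we have $Y\le2m_0+\lambda$ except with probability $e^{-\lambda}$. When these events hold for both systems, the number of requests is at most
$$2(7\lambda/a+2m_0+\lambda)\le16\lambda\big(1/a+M/(\kappa w)\big).$$
It is also at most the number of blocks, and hence at most $Q$. By Hoeffding's inequality, each average errs by more than $h$ with probability at most $2e^{-2\lambda}$. Altogether, the stage is unsound with probability at most $6Me^{-\lambda}$.

*Closing arms.* Consider a column of $r$ arms with value $y$. Suppose $r_1$ have mean at least $y$, and $r_0=r-r_1$ have smaller mean. Its pivot $j$ is uniform. In a sound stage, if $\mu_j\ge y$, then $j$ and every arm beating it close. If $\mu_j<y$, then $j$ and every arm it beats close.

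Count the ordered pairs (arm, pivot) covered by these rules. They include every diagonal pair, and one orientation of every pair on the same side of $y$. Their number is at least
$$\frac{r_1(r_1+1)}2+\frac{r_0(r_0+1)}2\ge\frac{r^2}4.$$
So if $U$ and $U'$ count the open arms before and after the stage, then $\mathbb E[U'\mathbf 1\{\text{sound}\}\mid\mathcal F_{s-1}]\le3U/4$. Iterating over a level and taking a union bound gives
$$\mathbb P(\mathcal E^c)\le T\big(6Me^{-\lambda}+M(3/4)^\lambda\big)\le7(MT)^{-4}\le1/(LT).$$

*Audits.* Let $V_s'$ count the misled arms in audit rows. The tournament and first priorities determine which arms are misled. The second priorities then select each row with probability at least $1/w(s)$. Hence
$$\mathbb E[V_s'\mid\mathcal F_{s-1}]\ge\mathbb E[V_s\mid\mathcal F_{s-1}]/w(s).$$
In a sound stage, the report is truthful and contains a separate pair for every audited misled arm. Let $\tau$ be the first unsound stage, with $\tau=\infty$ if there is none. Lemma 1 gives $\sum_{s\le\tau}V_s'\le D+M$. Since $\{s\le\tau\}\in\mathcal F_{s-1}$, we obtain $\mathbb E\sum_{s\le\tau}V_s/w(s)\le D+M$. Finally, $\tau=\infty$ on $\mathcal E$. ∎

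**Proof of Lemma 3.** The case $p=0$ is immediate. Fix a completed phase $p\ge1$. Call an arm *spoiled* at a level if it belongs to no block or is misled in one of that level's stages.

We claim that an arm not spoiled before level $d$ satisfies $|f_i-\mu_i|\le a_d$ after the first $d$ levels. This holds for $d=0$. Suppose the arm starts a level with $f_i=y$ and $|y-\mu_i|\le a$, and is not spoiled there. On $\mathcal E$ it closes. If it moves up with partner $j$, then
$$\mu_i\ge\mu_j-4h\ge z_j-5h\ge y-6h=y-a/4.$$
Thus $\mu_i$ is within $5a/8$ of $y+3a/8$, and within $3a/4$ of the rounded value. A downward move is symmetric, which proves the claim.

An arm that is never spoiled ends the phase with error at most $\gamma$. An arm first spoiled at level $d$ ends with error at most $a_d+\sum_{d'\ge d}a_{d'}/2=3a_d$. By maximality of the blocks, every $S\in\mathcal A$ has at most $\kappa-1\le\gamma L/a$ arms outside them. There are at most $\lambda$ levels, so every $S\in\mathcal A$ satisfies
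$$|f(S)-\mu(S)|\le e+Z_p,\qquad e=4\lambda\gamma L,\qquad Z_p=3\sum_{s\text{ in phase }p}a(s)V_s.$$

Let $v_p$ be the best true value in $\mathcal A$ at the start of phase $p$. The elimination threshold is $2e$, so every survivor has value at least $v_p-4e-2Z_p$. If a best member is eliminated, the empirical maximizer has an estimate larger by more than $2e$, and so has true value at least $v_p-2Z_p$. In either case $v_{p+1}\ge v_p-2Z_p$. Every survivor therefore has gap at most $4e+2\sum_{p'\le p}Z_{p'}$, as claimed. ∎

**Proof of Theorem 1.** The bound $LT$ is trivial, and $\Psi=LT$ when $K>T$. Assume $K\le T$. The event $\mathcal E^c$ contributes at most $1$.

Fix $\varepsilon\in[1/T,1]$, used only in the analysis. Call a phase *early* if $\gamma\ge\varepsilon$. For each job, let $Z$ be $6\sum_s a(s)V_s$, summed over its completed stages in early phases. The sets $\mathcal A$ are nested. By Lemma 3, on $\mathcal E$, a slot in an early phase has gap at most $32\lambda\gamma L+Z$, and any later slot has gap at most $32\lambda\varepsilon L+Z$.

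*Early phases.* From (4),
$$N\lesssim\frac\lambda{a^2},\qquad Q\le\frac{Ma}{\gamma L},\qquad Q\lesssim\lambda\Big(\frac1a+\frac{Ma^2}{\gamma L\omega}\Big).$$
A phase has at most $\lambda$ levels of length $\lambda QN$, with $a>\gamma$ decreasing geometrically. Its length multiplied by $\lambda\gamma L$ is therefore
$$\lesssim\min\Big\{\frac{\lambda^3M}\gamma,\ \frac{\lambda^4L}{\gamma^2}+\frac{\lambda^5M}\omega\Big\}.$$
Summing over early phases and at most $2K$ jobs gives a total of
$$\lesssim\lambda^6\min\Big\{\frac{KM}\varepsilon,\ \frac{KL}{\varepsilon^2}+\frac{KM}\omega\Big\}.$$

*Misled arms.* If $w(s)=1$, every arm is its own partner and $V_s=0$. Otherwise $a(s)w(s)\le2\omega$. Each job has at most $n\le2T/K$ slots, so Lemma 2 bounds the expected contribution of the terms $Z$ by
$$12n\omega(D+M)\lesssim\lambda^3M\sqrt T.$$
This contribution is zero if $\varepsilon\ge\omega$, since then $w=1$ throughout the early phases.

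Using $KM/\omega=M\sqrt T$, we conclude that
$$\mathrm{Reg}_T\lesssim\lambda^6\Big[\varepsilon LT+\min\Big\{\frac{KM}\varepsilon,\ \frac{KL}{\varepsilon^2}+M\sqrt T\Big\}+M\sqrt T\,\mathbf 1\{\varepsilon<\omega\}\Big].$$
Taking $\varepsilon=(K/T)^{1/3}$ gives the third term of $\Psi$. For the second term, take $\varepsilon=\sqrt{KM/(LT)}$. If this exceeds $1$, the trivial bound suffices. Otherwise, $\varepsilon<\omega$ implies $M<KL$, and hence $M\sqrt T\le\sqrt{KMLT}$. ∎

## D PROOF OF THEOREM 2

We use the following form of the standard argument of Auer et al. (2002).

**Lemma 4.** *Let $d\ge2$ and $0<\Delta\le\frac1{10}\sqrt{d/n}$. Consider environments $0,1,\dots,d$ and distinct actions $1,\dots,d$. Suppose that in environment $j\ge1$, action $j$ is better than every other action by at least $\Delta$. Suppose also that environments $0$ and $j$ differ only in the observation law of action $j$, with divergence $\mathrm{KL}(0\,\|\,j)\le10\Delta^2$. Then the regret over $n$ slots, averaged over $j\in[d]$, is at least $n\Delta/4$.*

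*Proof.* Let $N_j$ count the plays of action $j$. The chain rule and Pinsker's inequality give $\mathbb E_jN_j\le\mathbb E_0N_j+n\sqrt{5\Delta^2\mathbb E_0N_j}$. The average over $j$ is at most $n/d+n\sqrt{5\Delta^2n/d}\le3n/4$. ∎

**The family.** Put $r=\min\{\lfloor L/2\rfloor,\lfloor M/4\rfloor\}$ and $m=\lfloor M/(2r)\rfloor$. Then $r\ge L/8$, $m\ge2$ and $mr\ge M/4$. Take disjoint groups $u_1,v_1,\dots,u_m,v_m$ of $r$ arms each, and let $\mathcal S=\{u_j\cup v_j:j\in[m]\}$. All arms in a group return the same Bernoulli reward, and groups are independent. Unused arms return $0$ and are last in the order.

We measure regret in units of $r$, treating each group as one arm. Raising a Bernoulli mean by $\Delta$ to a value $x\in[1/2,7/8]$ has divergence at most $\Delta^2/(x(1-x))\le10\Delta^2$. Both constructions present $K'\le T$ classes consecutively, for $n=\lfloor T/K'\rfloor\ge T/(2K')$ slots each. Any remaining slots have nonnegative regret.

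**First construction: values.** Let $K'=\min\{K,T\}$, $d=\min\{m,\lceil n^{1/3}\rceil+1\}$ and $\Delta=\frac1{50}\sqrt{d/n}$. Since $d\le3n^{1/3}$, we have $\Delta\le1/(8d)$. For $j\le d$, give $u_j$ mean $\frac12+\frac j{4d}$ and $v_j$ mean $\frac12-\frac j{4d}$. All other groups have mean $0$.

In class $k$, raise $u_{J_k}$ by $\Delta$, where the $J_k$ are independent and uniform on $[d]$. This never changes the order. Conditional on the preceding classes, Lemma 4 applies to class $k$. The total regret is at least
$$\frac{K'\sqrt{dn}}{200}\gtrsim\min\{T,\sqrt{KmT},K^{1/3}T^{2/3}\}.\tag{5}$$

**Second construction: order.** Let $K'=\min\{K,T,\lfloor m/2\rfloor\}$ and $\Delta=\frac1{10}\min\{1,\sqrt{m/(2n)}\}$. Draw $J_1,\dots,J_{K'}$ uniformly without replacement from $[m]$. In class $k$, the groups $u_{J_1},\dots,u_{J_k}$ have mean $\frac12+\Delta$, the groups $v_{J_1},\dots,v_{J_{k-1}}$ have mean $\frac12-\Delta$, and all other groups have mean $\frac12$. Every class respects the order
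$$u_{J_1}\succ\dots\succ u_{J_{K'}}\succ\text{other groups}\succ v_{J_{K'}}\succ\dots\succ v_{J_1}.$$
In class $k$, super arm $J_k$ has value $1+\Delta$ and all others have value $1$. Given $J_1,\dots,J_{k-1}$ and the earlier observations, $J_k$ is uniform on at least $m/2+1$ indices. By Lemma 4, the total regret is at least
$$\frac{K'n\Delta}4\gtrsim\min\{T,\sqrt{K'mT}\}\gtrsim\min\{T,\sqrt{KmT},m\sqrt T\}.\tag{6}$$

The larger of (5) and (6), multiplied by $r$, is $\gtrsim\Psi$. Some fixed instance attains at least this average. ∎

**Proof of Remark 4.** Give every group mean $1/2$ in every class. Then raise one group $u_j$ in one class by $\Delta=\frac1{10}\min\{1,\sqrt{Km/T}\}$. An order with $u_j$ first is preserved. Apply Lemma 4 with $d=Km$ and $n=T$, and multiply by $r$. ∎

**Ties and disjoint families.** To remove ties, replace each reward vector, with probability $\xi$, by a fixed vector that strictly respects $\succ$. The regret of any policy is continuous as $\xi\to0$, so the lower bounds persist.

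To make the families disjoint when $L\ge4$ and $M\ge8$, reserve $\lfloor M/2\rfloor$ zero-reward arms. Run the construction on the other arms with size bound $\lceil L/2\rceil$, and append a class-specific set of at most $\lfloor L/2\rfloor$ reserved arms to each super arm. This changes only constants, provided there are at least $K$ such sets.

## E PROOF OF THEOREM 3

**(i)** For an order $\sigma$, let $B_k(\sigma)$ be the greedy basis of $\mathcal S_k^\downarrow$. It belongs to $\mathcal S_k$, and $B_k(\succ)$ is optimal because the means are nonnegative and respect $\succ$. Bases of a class have equal size, so we may work with the losses $1-X_{t,i}$.

Maintain exponential weights $q_t$ over the $M!$ orders, with learning rate $\eta$. Play $B_{k_t}(\sigma)$ for $\sigma\sim q_t$, and let $x_{t,i}$ be the probability of playing $i$. The estimate
$$\hat\ell_t(\sigma)=\sum_{i\in B_{k_t}(\sigma)\cap S_t}\frac{1-X_{t,i}}{x_{t,i}}$$
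is nonnegative and unbiased. By Cauchy–Schwarz, conditionally on the past,
$$\mathbb E\sum_\sigma q_t(\sigma)\hat\ell_t(\sigma)^2\le L\sum_\sigma q_t(\sigma)\sum_{i\in B_{k_t}(\sigma)}\frac1{x_{t,i}}\le LM.$$
The usual exponential weights inequality gives $\mathrm{Reg}_T\le M\log M/\eta+\eta LMT/2$. Optimizing $\eta$ proves the claim.

**(ii)** Since $\mathcal S^\downarrow$ is not a matroid, there are sets $I\subseteq P$ such that $I$ is a maximal member of $\mathcal S^\downarrow$ inside $P$, yet $|I|<\max_{S\in\mathcal S}|S\cap P|$. Use independent Bernoulli rewards with mean $1$ on $I$, mean $\theta$ on $P\setminus I$, and mean $0$ elsewhere. One order serves all $\theta\in[0,1]$. Write
$$r_\theta(S)=|S\cap I|+\theta|S\cap(P\setminus I)|,\qquad\varphi(\theta)=\max_{S\in\mathcal S}r_\theta(S).$$

A super arm that is optimal at $0$ contains $I$. It therefore meets $P$ exactly in $I$ and is not optimal at $1$. So the convex piecewise linear function $\varphi$ has a breakpoint $\theta_0\in(0,1)$. Its lines have integer coefficients and slopes in $[0,L]$. Hence $\theta_0\in[1/L,1-1/L]$, and the slope jumps by at least $1$ there.

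Present each class for $n=\lfloor T/K\rfloor$ consecutive slots. Give it parameter $\theta_0\pm\Delta$, with an independent uniform sign and $\Delta=1/(8L\sqrt n)$. For any $S$, the gaps under the two signs sum to at least
$$\varphi(\theta_0+\Delta)+\varphi(\theta_0-\Delta)-2\varphi(\theta_0)\ge\Delta.$$
Both parameters have Bernoulli variance at least $1/(4L)$. The divergence between the two signs over the whole class is thus at most $nL\cdot4\Delta^2\cdot4L=1/4$, and their total variation distance is at most $1/2$. Each slot has expected regret at least $\Delta/4$. The total is at least $K\sqrt n/(32L)\ge\sqrt{KT}/(50L)$. ∎
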